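\documentclass[a4paper,10pt,twocolumn]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\rext}{\mathrm{rext}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewenvironment{abstract}{\bfseries\small\noindent\textit{Abstract---}}{\par}

\title{Representer Theorems by Exchange of Chords}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the representer theorem of Boyer, Chambolle, De Castro, Duval, de Gournay and Weiss for gauge regularizers, including extreme rays, lines and solution faces of any finite dimension. A single observation about the chords of a convex set replaces the theorems of Minkowski, Carath\'eodory and Klee on convex combinations. We also correct the statement in two degenerate cases, where we show that it fails as printed.
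\end{abstract}

\section{Introduction}

Let $C$ be a closed convex subset of a real Hausdorff locally convex space $E$, with gauge
\[
 J_C(u)=\inf\{\lambda\ge 0 : u\in\lambda C\}.
\]
Given a continuous linear map $\Phi:E\to\R^m$ and a function $f:\R^m\to\R\cup\{+\infty\}$, consider the problem
\begin{equation}\label{eq:main}
 \inf_{u\in E} f(\Phi u)+J_C(u).
\end{equation}
The representer theorem of Boyer et al.\ \cite[Theorems 2 and 3]{note} expresses solutions of \eqref{eq:main} with about $m$ \emph{atoms} of $C$, that is, extreme points or points of extreme rays.

The proof, given in \cite{long}, bounds the dimension of a face and treats lines by a quotient. The atoms are then supplied by Klee's extension of the Minkowski--Carath\'eodory theorem to unbounded sets \cite{klee63}, and transferred from the face to the whole set. The existence of a sparse solution rests on a second theorem of Klee, about locally compact sets \cite{klee57}. Duval \cite{duval} sharpens the dimension bound by means of epigraphs and also concludes with \cite{klee63}. Other arguments apply when there are no extreme rays. Bredies and Carioni \cite{BC} treat coercive seminorms with duality and Carath\'eodory's theorem. Henrion, Kru\v{z}\'ik and Weis \cite{HKW} deduce Dubins' theorem \cite{dubins} on linearly compact sets from those of Minkowski and Carath\'eodory.

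This note proves the general case directly. The key is Lemma~\ref{lem:exchange}: \emph{if an end of a chord through $x$ is written as a convex combination, then one of the points used is again an end of a chord through $x$}. A single short induction then finds the atoms and counts them. It takes place in the original set and needs no supporting hyperplane, closure of a face or elimination of dependent points. For convex $f$, the tools are the rank--nullity formula and the connectedness of an interval. To assert that a sparse solution exists, we add only the Hahn--Banach and Krein--Milman theorems in their textbook forms.

\section{Definitions and preliminaries}

In this section $A\subset E$ is convex. It is \emph{linearly closed} if it meets each line in a closed set. Terms of weight zero are always dropped from convex combinations.

\paragraph{Lineality space.}
As in \cite{note}, we write $C=C_K+C_B$, where $C_K=\{v: v+C=C\}$, the subspace $W$ is a linear complement of $C_K$, and $C_B=C\cap W$. We denote by $\pi$ the projection onto $W$ along $C_K$. Note that
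\begin{equation}\label{eq:line}
 J_C \text{ bounded on } p+\R v\ \Longrightarrow\ v\in C_K.
\end{equation}
Indeed, write $p+sv=\lambda_sc_s$ with $c_s\in C$ and $\lambda_s\ge0$ bounded. For $c\in C$, the points $c+\frac{\lambda_s}{|s|}(c_s-c)$ eventually lie in $C$ and tend to $c\pm v$ as $s\to\pm\infty$. In particular, a closed convex set is invariant along each of its lines, and there is no line in $C_B$.

\paragraph{Faces.}
For $x\in A$, set
\[
 D_A(x)=\{v\in E: x\pm\varepsilon v\in A\text{ for some }\varepsilon>0\}.
\]
By convexity this is a linear subspace. The \emph{face} of $x$ consists of $x$ and the open segments of $A$ through $x$. Its affine hull is $x+D_A(x)$, so its dimension is $\dim D_A(x)$.

If $x=\sum_i\theta_ia_i$ is a convex combination of points of $A$, then for every $i$
\begin{equation}\label{eq:comb}
 D_A(a_i)\subset D_A(x),\qquad x-a_i\in D_A(x).
\end{equation}
For the inclusion, replace $a_i$ by $a_i\pm\varepsilon v$ in the sum. For the second claim, replace $a_i$ by $x$ to get $x+\theta_i(x-a_i)\in A$, and note that $[a_i,x]\subset A$.

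If $0\ne v\in D_A(x)$ and $a\in A$ is an endpoint of the interval $A\cap(x+\R v)$, then $v\notin D_A(a)$, so \eqref{eq:comb} gives
\begin{equation}\label{eq:end}
 D_A(a)\subset D_A(x),\qquad x-a\in D_A(x)\setminus D_A(a).
\end{equation}

\paragraph{Atoms and chords.}
A point $x\in A$ is \emph{extreme}, written $x\in\ext(A)$, if $D_A(x)=\{0\}$. An \emph{extreme ray} is an open half-line in $A$ which contains every open segment of $A$ that it meets. The union of the extreme rays is $\rext(A)$, and the \emph{atoms} of $A$ are the points of $\ext(A)\cup\rext(A)$. A \emph{chord through $x$} is a segment $[a,b]$, $a\neq b$, which is the whole intersection of $A$ with a line and satisfies $x\in(a,b)$. Its \emph{ends} are $a$ and $b$.

\medskip
We take for granted that continuous linear forms separate the points of $E$, and the following result.

\begin{theorem}[Krein--Milman, see {\cite[Ch.~8]{simon}}]\label{thm:KM}
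Every nonempty compact convex subset of $E$ has an extreme point.
\end{theorem}

\section{A representer theorem}\label{sec:main}

\begin{assumption}\label{ass}
The set $C$ is closed and convex, with $0\in C$. The infimum \eqref{eq:main} is finite and its set of minimizers $S^\star$ is nonempty.
\end{assumption}

The condition $0\in C$ is the usual convention for gauges. The representations below hold without it when $t>0$, by the same proof. We set $d=\dim\Phi(C_K)$ and
\[
 C^t=tC\ \ (t>0),\quad C^0=\bigcap_{\lambda>0}\lambda C,\quad C^t_B=C^t\cap W.
\]
To a solution $p$ we attach the level $t=J_C(p)$, with $\delta=1$ if $t=0=\inf J_C$ and $\delta=0$ otherwise. We say that $u$ has a \emph{representation of order $N$} if
\begin{equation}\label{eq:rep}
 u=u_K+\sum_{k=1}^r\theta_k\psi_k,
\end{equation}
where $u_K\in C_K$, the sum is a convex combination, and
\begin{itemize}
 \item either $r\le N$ and all the $\psi_k$ lie in $\ext(C_B^t)$,
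 \item or $r\le N-1$ and all lie in $\ext(C_B^t)\cup\rext(C_B^t)$.
\end{itemize}

The first statement puts no condition on $f$.

\begin{theorem}\label{thm:any}
Under Assumption~\ref{ass}, suppose that $C_B$ is closed and locally compact, and let $p\in S^\star$. Then some $u^\star\in S^\star$ with $\Phi u^\star=\Phi p$ has a representation of order $m-d+\delta$.
\end{theorem}

For convex $f$, the set $S^\star$ is convex and splits as $S_K^\star+S_B^\star$ in the same way as $C$. Let $f_K\subset\R^m$ be the space of directions along which $f$ is invariant.

\begin{theorem}\label{thm:convex}
Under Assumption~\ref{ass}, suppose that $f$ is convex and lower semicontinuous. Then $S_K^\star=C_K\cap\Phi^{-1}(f_K)$. Every $p\in S_B^\star$ whose face in $S_B^\star$ has finite dimension $j$ has a representation of order $m+j-d+\delta$.
\end{theorem}

For $t>0$, the $\psi_k/t$ are atoms of $C_B$. Thus \eqref{eq:rep} is the conical combination of \cite{note}, with the same number of terms. (The term $u_K$ is left implicit in \cite[Theorem 3]{note}.) Our statements depart from the printed ones in two places, and Section~\ref{sec:counter} shows that they have to.
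\begin{itemize}
\item For $t=0$ we use the atoms of the level set $C_B^0$, as \cite{long} does, whereas \cite{note} uses those of $C_B$. The printed version follows from ours if $C$ is a cone, since $C^0=C$, and if $C_B$ contains no half-line, since $C_B^0=\{0\}$. Every example in \cite{note} is of one of these two kinds.
\item The printed identity $S_K^\star=C_K\cap\ker\Phi$ follows from ours when $f_K=\{0\}$, for instance when $f$ is coercive or strictly convex.
\end{itemize}

\section{Examples of applications}

\subsection{Measures and cones}

Let $C$ be the unit ball of the Radon measures on a compact space, with the weak-$*$ topology. It is compact and its atoms are the signed Dirac masses, so Theorem~\ref{thm:any} gives a solution carried by at most $m$ points.

If $C\subset\R^n$ is a closed convex cone without lines, then $\delta=1$ and $\ext(C)=\{0\}$. Some solution is therefore a sum of at most $m$ points of extreme rays. For the orthant, it has at most $m$ nonzero entries.

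\subsection{Two degenerate cases}\label{sec:counter}

Let $n\ge2$ and let $\Delta\subset\R^n$ be an $n$-simplex whose vertices $v_0,\dots,v_n$ sum to zero. Take
\[
 C=\{(x,s)\in\R^n\times\R: s\ge J_\Delta(x)^2-1\},
\]
$\Phi(x,s)=s$ and $f(s)=(s-1)^2$. Then $C^0=\{0\}\times\R_+$, the only solution is $p=(0,1)$, and $m=\delta=1$, $d=j=0$. The statements of \cite{note} would write $p$ with at most two atoms of $C$.

Now all half-lines in $C$ are vertical, so a point inside a horizontal segment of $C$ is not an atom. The horizontal sections of $C$ are dilates of $\Delta$. Hence every atom other than $(0,-1)$ has the form $(\lambda v_i,s)$ with $\lambda>0$, and a conical combination equal to $p$ must use one of these. Up to a factor, $\sum_iv_i=0$ is the only linear relation among the $v_i$, so it must use at least $n+1$ of them. Thus for $t=0$ the number of atoms of $C_B$ admits no bound in terms of $m$, $j$ and $d$.

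As for the lineality space, take $E=C=\R$, $\Phi=\mathrm{id}$ and $f=0$. Then $S_K^\star=\R$, while $C_K\cap\ker\Phi=\{0\}$.

\section{Proofs of Section~\ref{sec:main}}

\subsection{Exchange of chords}

Let $A$ be convex, linearly closed and without lines. Fix $x\in A$ and write $D=D_A$. The first lemma is a pointwise form of a classical fact, see \cite[Theorem 18.4]{rock}.

\begin{lemma}\label{lem:chord}
If there is no chord through $x$, then $x$ is an atom.
\end{lemma}

\begin{proof}
The set $V=\{v:x+\R_+v\subset A\}=\bigcap_{s>0}s(A-x)$ is linearly closed. As there is neither a chord nor a line of $A$ through $x$, each nonzero vector of $D(x)$ lies in exactly one of $V$ and $-V$. If $\dim D(x)\ge2$, we can pick independent $v,w\in D(x)$ with $v\in V$ and $w\in-V$. Then $V$ and $-V$ split $[v,w]$ into two disjoint nonempty closed sets, which is impossible.

So either $x$ is extreme, or $D(x)=\R v$ with $v\neq0$ and $A\cap(x+\R v)$ is a half-line. Let $\rho\ni x$ be this half-line without its endpoint. By \eqref{eq:comb}, $D(z)\subset\R v$ for all $z\in\rho$. An open segment of $A$ that meets $\rho$ is thus parallel to $v$ and lies in $\rho$. Hence $\rho$ is an extreme ray.
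\end{proof}

\begin{lemma}[Exchange]\label{lem:exchange}
Let $a$ be an end of a chord through $x$. If $a=\sum_i\theta_ia_i$ is a convex combination of points of $A$, then some $a_i$ is an end of a chord through $x$.
\end{lemma}

\begin{proof}
For large $s>0$, the point
\[
 x+s(x-a)=\sum_i\theta_i\bigl(x+s(x-a_i)\bigr)
\]
is outside $A$, so $x+s(x-a_i)\notin A$ for some $i$. By \eqref{eq:end} and \eqref{eq:comb},
\[
 x-a_i=(x-a)+(a-a_i)\in D(x)\setminus D(a),
\]
and $D(a_i)\subset D(a)$. So the line from $a_i$ to $x$ enters $A$ at $a_i$, stays in $A$ beyond $x$, and eventually leaves $A$.
\end{proof}

In finite dimension, the next statement is Klee's \cite{klee63}. For compact sets, its classical proof draws a half-line from any extreme point through $x$ and applies induction at the exit point (see \cite[Ch.~8]{simon}, and \cite{IL} for cones). In an unbounded set, such as a quadrant, that half-line may never exit. Lemma~\ref{lem:exchange}, for which we know no earlier source, tells us where to start instead.

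\begin{proposition}\label{prop:atoms}
If $n=\dim D(x)$ is finite, then $x$ is a convex combination of at most $n+1$ extreme points of $A$, or of at most $n$ atoms of $A$.
\end{proposition}

\begin{proof}
We use induction on $n$. The claim is clear if $x$ is an atom, which includes the case $n=0$. Otherwise there are chords through $x$, and by \eqref{eq:end} the induction hypothesis applies to all their ends. By Lemma~\ref{lem:exchange}, one of these chords, $[a,b]$, has an atom $a$ as an end. Choose it with $a$ extreme if possible.

If $b$ is a convex combination of at most $n-1$ atoms, then $x\in(a,b)$ needs at most $n$ atoms. If not, $b$ is a convex combination of at most $n$ extreme points. By Lemma~\ref{lem:exchange}, one of them is an end of a chord through $x$. So $a$ was chosen extreme, and $x$ needs at most $n+1$ extreme points.
\end{proof}

\subsection{Counting the measurements}

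Fix $p\in S^\star$, with level $t$. Then $p\in C^t$. For $t>0$ this holds because $C$ is closed. For $t=0$ it holds because $\lambda C$ increases with $\lambda$, which is our only use of $0\in C$. The set $A=C_B^t$ is convex, linearly closed and without lines, and $C^t=C_K+A$.

Let $\Psi$ be $\Phi$ followed by the orthogonal projection onto $\Phi(C_K)^\perp$, a space of dimension $m-d$. If $x\in C^s$ and $\Psi x=\Psi p$, then $\Phi(x+h)=\Phi p$ for some $h\in C_K$, and $J_C(x+h)\le s$. Since $p$ is optimal,
\begin{equation}\label{eq:opt}
 s\ge t,\qquad\text{and}\quad x+h\in S^\star\ \text{ if } s=t.
\end{equation}
Set $T=\{x\in A:\Psi x=\Psi p\}$, which contains $\pi p$. The next proof is the dimension count of \cite{long}, written for a gauge. Similar counts appear in \cite{duval,HKW}.

\begin{lemma}\label{lem:count}
If $x\in T$ and $\dim D_T(x)\le j$, then every point of $x+C_K$ has a representation of order $m+j-d+\delta$.
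\end{lemma}

\begin{proof}
The restriction of $\Psi$ to $D_A(x)$ has kernel $D_T(x)$ and rank at most $m-d$. If $t>0$, its range misses $\Psi p$. Indeed, if $\Psi v=\Psi p$ and $x+\varepsilon v\in A$ with $\varepsilon>0$, then
\[
 \frac{x+\varepsilon v}{1+\varepsilon}\in C^{t/(1+\varepsilon)}
\]
is mapped to $\Psi p$, contrary to \eqref{eq:opt}. In all cases, therefore, $\dim D_A(x)\le j+m-d+\delta-1$, and Proposition~\ref{prop:atoms} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}

It suffices to find $x\in\ext(T)$: by \eqref{eq:opt} some $u^\star\in x+C_K$ is a solution with $\Phi u^\star=\Phi p$, and Lemma~\ref{lem:count} applies with $j=0$. Such a point is known to exist \cite{klee57}. We obtain it by adding finitely many measurements to make $T$ compact.

The set $T$ is closed in $tC_B$ (in $C_B$ if $t=0$), so it is closed and locally compact. Take $x_0\in T$ and a relatively open neighborhood $U$ of $x_0$ in $T$ with compact closure. The open sets $\{\ell\ne\ell(x_0)\}$, for $\ell$ a continuous linear form, cover the compact set $\overline U\setminus U$. A finite subcover gives a continuous linear map $L:E\to\R^q$ such that
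\[
 T'=\{x\in T: Lx=Lx_0\}
\]
misses $\overline U\setminus U$. As $T'$ is connected and contains $x_0$, it lies in $U$. Being closed, it is compact, and Theorem~\ref{thm:KM} gives $z\in\ext(T')$. Then $D_T(z)\cap\ker L=\{0\}$, so $\dim D_T(z)\le q$.

Now choose $x\in T$ with $\dim D_T(x)$ minimal. If $0\ne v\in D_T(x)$, the closed interval $T\cap(x+\R v)$ has an endpoint, since $T$ contains no line. By \eqref{eq:end} this contradicts minimality. So $x$ is extreme. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}

Let $v\in S_K^\star$ and $p\in S^\star$. On the line $p+\R v$, the function $J_C$ equals a constant minus $f\circ\Phi$. It is thus concave and nonnegative there, hence constant, and $v\in C_K$ by \eqref{eq:line}. Also $f$ is constant on $\Phi p+\R\Phi v$, so its closed convex epigraph is invariant along $(\Phi v,0)$, that is, $\Phi v\in f_K$. Conversely, let $v\in C_K\cap\Phi^{-1}(f_K)$. For every solution $p$, of level $t$, the points $p\pm v$ lie in $C^t$ and give the same value of $f\circ\Phi$ as $p$. They are solutions, so $v\in S_K^\star$.

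Now let $p\in S_B^\star$ and $x=\pi p$. Let $\sigma$ be the projection along $S_K^\star$ onto the complement that defines $S_B^\star$. Then $\sigma(S^\star)=S_B^\star$ and $\sigma p=p$, and $\pi\sigma=\pi$ because $S_K^\star\subset C_K$.

Suppose that $x\pm v\in T$. Then $v\in W$ and $\Phi(v+h)=0$ for some $h\in C_K$. The points $p\pm(v+h)$ lie in $C^t$ and have the same measurements as $p$, so they are solutions. Hence $\sigma(v+h)$ belongs to $D_{S_B^\star}(p)$, and its image under $\pi$ is $v$. This shows that $D_T(x)\subset\pi\bigl(D_{S_B^\star}(p)\bigr)$. So $\dim D_T(x)\le j$, and Lemma~\ref{lem:count} represents $p\in x+C_K$. \qed

\end{document}
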